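\documentclass[a4paper,12pt]{article}
\usepackage{amsthm,amsmath,amssymb,bbm}
\usepackage[round]{natbib}
\usepackage[margin=2cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bG}{\mathbb{G}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\fhat}{\widehat{f}}
\newcommand{\dto}{\overset{d}{\longrightarrow}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\width}{width}
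\allowdisplaybreaks

\title{Universal limit theorems for the bins of isotonic calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Isotonic calibration replaces a prediction by the average response in a data-dependent bin. The number of bins governs the width of calibrated confidence intervals, but existing theory covers only special models. We prove a law of large numbers and a central limit theorem for this number under mild conditions on the noise. The regression function need not be monotone, smooth or continuous. The number of bins has order \(n^{1/3}\), its fluctuations have order \(n^{1/6}\), and both limits depend on the distribution through one explicit integral. We also prove finite-sample bounds that confirm conjectures for real-valued and for binary responses. Two consequences for uncertainty quantification follow. First, we find the exact rate and the limit law of the width of calibrated confidence intervals. Second, textbook confidence intervals for the true bin means cover asymptotically at least the nominal fraction of the bins, although the bins were selected using the same responses.
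\end{abstract}

\section{Introduction}

Isotonic regression was introduced by \citet{Ayer} to estimate an ordered family of success probabilities. Since the work of \citet{Zadrozny}, it has also been a standard tool for recalibration. A prediction \(f(X)\) of a real-valued response \(Y\) is \emph{expectation-calibrated} if
\[
\Exp[Y\mid f(X)]=f(X)\quad\text{almost surely.}
\]
To move a trained model \(\fhat\) towards this property, isotonic calibration fits an increasing function to the holdout points \((\fhat(X_1),Y_1),\ldots,(\fhat(X_n),Y_n)\) by least squares. The fit divides the sample into groups of consecutive observations, called \emph{bins}, and predicts the average response within each of them. It is therefore calibrated in-sample \citep{WZ}. In contrast to histogram binning, the number \(J_n\) of bins is chosen by the data.

The behavior of \(J_n\) is known in a few cases. For pure noise with a continuous law, it grows like \(\log n\) \citep{Andersen}. For a monotone signal of bounded range with Gaussian noise, \citet{MW} used Stein's identity to show that \(\Exp[J_n]=O(n^{1/3})\). \citet{CS} obtained this order, up to logarithms, for isotonic quantile regression with additive noise. \citet{G11} proved a central limit theorem for the Brownian analogue of \(J_n\), and sketched an application to the Grenander estimator.

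Beyond these cases, the order \(n^{1/3}\) has been a conjecture. \citet[Remark~5.1]{DKL} formulated it for Grenander-type estimators, including monotone regression. \citet{Allen} and \citet[Section~4]{RBRS} formulated it for iid binary data. There, the best published bound has order \(n^{2/3}\) \citep{Dimitriadis}, and \citet{RBRS} found its sharp constant over deterministic sequences.

The question is central to the work of \citet{GZ}. Extending the Venn-Abers predictors of \citet{VP}, they construct \emph{calibrated confidence intervals}, which contain an exactly calibrated prediction with a prescribed probability. To show that these intervals shrink, they assume that \(\Exp[J_n]=O(n^{1/3}\log^q n)\) for some \(q\). They ask for more general assumptions and for the optimal rate of the width.

There are two difficulties. A bin with three observations contributes as much to \(J_n\) as a bin with \(n^{2/3}\) observations, and a Brownian approximation cannot see it. Moreover, the regression of \(Y\) on the output of a black-box model has no reason to be monotone or smooth.

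In this paper, we overcome both difficulties. Let \(U\) be the quantile rank of \(\fhat(X)\), let \(T\) be the population isotonic regression of \(Y\) on \(U\), and let \(\sigma^2(u)=\Var(Y\mid U=u)\). Set
\begin{equation}\label{eq:lambda}
\lambda(u)=\left(\frac{T'(u)}{2\sigma(u)}\right)^{2/3},\qquad \mathcal{I}=\int_0^1\lambda(u)\,du.
\end{equation}
Here \(T'\) is the almost-everywhere derivative, which exists because \(T\) is monotone. Our main results state that
\begin{equation}\label{eq:main}
\frac{J_n}{n^{1/3}}\longrightarrow\kappa_1\mathcal{I}\quad\text{in }L^1,
\qquad
\frac{J_n-\Exp[J_n]}{n^{1/6}}\dto N(0,\kappa_2\mathcal{I}),
\end{equation}
where \(\kappa_1\approx2.108\) and \(\kappa_2\approx1.03\) are the constants of \citet{G11}. We only impose moment and anti-concentration conditions. For binary responses, the first limit and a bound \(\Exp[J_n]\le Cn^{1/3}\) hold for every distribution in which \(\fhat(X)\) has no atoms.

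The closest analogues of \eqref{eq:main} come from stochastic geometry. For the number of vertices of a random polygon in an arbitrary convex set, \citet{Schutt} identified the leading constant and \citet{Pardon} proved a central limit theorem. Our proofs rest on a different tool, a self-bounding inequality for the minimizers of a random walk with arbitrary drift. Its starting point is that independent noise makes near-ties unlikely, an idea familiar from smoothed analysis \citep{BV}.

Section~\ref{sec:main} contains the results on \(J_n\). Section~\ref{sec:width} determines the width of calibrated confidence intervals, and Section~\ref{sec:means} treats confidence intervals for the bin means. The proofs are collected in the appendices.

\section{The number of bins}\label{sec:main}

We regard the model \(\fhat\) as fixed and the pairs \((X_i,Y_i)\) as iid. As in \citet{GZ}, we exclude ties: the distribution function \(F\) of \(\fhat(X)\) is assumed to be continuous. Then \(U=F(\fhat(X))\) is uniform on \((0,1)\), and the bins depend only on the pairs \((U_i,Y_i)\). A bin \(B\) is a maximal set of observations with the same fitted value. This value, which we call its \emph{level}, is the average \(\overline Y_B\) of its \(|B|\) responses.

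Let \(Q_u\) be the law of \(Y\) given \(U=u\), with mean \(\mu(u)\) and variance \(\sigma^2(u)\). Set \(\Lambda(u)=\int_0^u\mu\), let \(\Gamma\) be the greatest convex minorant of \(\Lambda\) on \([0,1]\), and let \(T\) be the right derivative of \(\Gamma\). If \(\mu\) is increasing, then \(T=\mu\) almost everywhere. In \eqref{eq:lambda}, we set \(\lambda(u)=0\) wherever \(T'(u)=0\).

\subsection{Finite-sample bounds}

We use the following assumptions.

\begin{assumption}\label{A1}
There exist \(s,\rho>0\) such that \(Q_u([y,y+s])\le1-\rho\) for all \(u\) and \(y\).
\end{assumption}

\begin{assumption}\label{A2}
There exists \(p>2\) such that \(\Exp|Y|^p<\infty\).
\end{assumption}

Assumption~\ref{A1} says that some noise is present. It cannot simply be dropped, since \(Y=U\) gives \(J_n=n\).

\begin{thm}\label{thm:bound}
\emph{(i)} Let \(Y_1,\ldots,Y_n\) be independent, with \(\Prob(Y_i\in[y,y+s])\le1-\rho\) for all \(i\) and \(y\). Let \(p>2\) and \(m_p=n^{-1}\sum_i\Exp|Y_i/s|^p\). The isotonic regression of \((Y_1,\ldots,Y_n)\) on \((1,\ldots,n)\) satisfies
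\[
\Exp[J_n]\le C(1+m_p)^{1/3}\,n^{1/3},
\]
where \(C\) depends only on \(\rho\) and \(p\). In particular, \(\Exp[J_n]=O(n^{1/3})\) under Assumptions~\ref{A1} and~\ref{A2}.

\emph{(ii)} There is an absolute constant \(C\) such that \(\Exp[J_n]\le Cn^{1/3}\) for every \(n\) and every distribution of \((U,Y)\) with \(Y\in\{0,1\}\).
\end{thm}

Part (i) proves the conjecture of \citet{DKL} in the regression model. It also verifies the assumption of \citet{GZ} without the logarithmic factor. Part (ii) proves the conjecture of \citet{Allen} and \citet{RBRS} for scores without ties. It includes the case in which \(Y\) is a deterministic function of \(U\).

\subsection{Limit theorems}\label{subsec:limits}

We first recall some results of \citet{G89} and \citet[Lemmas~2.3, 2.4 and 2.6]{G11}. Let \(W\) be a two-sided Brownian motion, and let \(\tau_W(w)\) be the smallest minimizer of \(W(t)+t^2-wt\). This is an increasing step function of \(w\). The process \(\tau_W(w)-w/2\) is stationary and has finite moments of all orders. The number \(\cN(a)\) of jumps of \(\tau_W\) on \([0,2a]\) satisfies
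\begin{equation}\label{eq:kappa}
\Exp[\cN(a)]=\kappa_1a,\qquad \lim_{a\to\infty}\frac{\Var(\cN(a))}{a}=\kappa_2.
\end{equation}
Here \(\kappa_1=8\,\Exp[\tau_W(0)^2]\approx2.10848\), and Groeneboom's simulations give \(\kappa_2\approx1.029\).

The values of \(\tau_W\) are the vertices of the greatest convex minorant of \(W(t)+t^2\). A time shift by \(t\) corresponds to a shift of the slopes by \(2t\), so the vertices form a stationary point process with intensity \(\kappa_1\). Let \(t^-<0<t^+\) be the two vertices next to the origin, and set
\begin{equation}\label{eq:Dzeta}
D=t^+-t^-,\qquad \zeta=\frac{W(t^+)-W(t^-)}{\sqrt D}.
\end{equation}
By stationarity, \(\Exp[1/D]=\kappa_1\).

\begin{assumption}\label{A3}
The function \(\omega(\delta)=\sup_{u,y}Q_u([y,y+\delta]\setminus\Z)\) tends to zero as \(\delta\to0\).
\end{assumption}

This holds for all integer-valued responses and for uniformly bounded conditional densities. It also holds for mixtures of the two, such as claim amounts with an atom at zero.

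\begin{thm}[Law of large numbers]\label{thm:lln}
Suppose that \(Y\in\{0,1\}\), or that Assumptions~\ref{A1}--\ref{A3} hold. Then \(\mathcal I<\infty\) and
\[
n^{-1/3}J_n\longrightarrow\kappa_1\mathcal I\quad\text{in }L^1.
\]
\end{thm}

Only the absolutely continuous part of \(T\) appears in the limit. Jumps, singular parts and regions where \(\mu\ne T\) do not contribute. For binary responses, the least favorable distribution is explicit.

\begin{cor}\label{cor:binary}
If \(Y\in\{0,1\}\), then
\[
\lim_{n\to\infty}n^{-1/3}\,\Exp[J_n]\le\kappa_1(\pi/2)^{2/3}\approx2.849,
\]
with equality if and only if \(T(U)\) has the arcsine distribution.
\end{cor}

\begin{proof}
The function \(T\) is locally constant outside \(\{\Lambda=\Gamma\}\), and \(\mu=T\) almost everywhere on this set. Hence \(\sigma^2=T(1-T)\) almost everywhere on \(\{T'>0\}\), and \(\lambda=(\varphi')^{2/3}\) for \(\varphi=\arcsin\sqrt T\). Since \(\int_0^1\varphi'\le\pi/2\), Jensen's inequality gives \(\mathcal I\le(\pi/2)^{2/3}\). Equality holds exactly when \(\varphi(u)=\pi u/2\).
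\end{proof}

For the fluctuations, we strengthen Assumption~\ref{A2}.

\begin{assumption}\label{A4}
There exists \(p>2\) such that \(\sup_u\Exp[\,|Y|^p\mid U=u]<\infty\).
\end{assumption}

\begin{thm}[Central limit theorem]\label{thm:clt}
Under Assumptions~\ref{A1}, \ref{A3} and~\ref{A4},
\[
n^{-1/6}\big(J_n-\Exp[J_n]\big)\dto N(0,\kappa_2\mathcal I).
\]
If \(\mathcal I>0\), it follows that \((J_n-\Exp[J_n])/\sqrt{J_n}\dto N(0,\kappa_2/\kappa_1)\).
\end{thm}

The last limit contains no nuisance parameter. The theorem allows \(\mu\) to be any bounded measurable function.

\begin{rem}\label{rem:moment}
The condition \(p>2\) in Theorems~\ref{thm:bound} and~\ref{thm:lln} is sharp. Under Assumption~\ref{A1} and \(\Exp[Y^2]<\infty\), our proofs give \(\Exp[J_n]=O(n^{1/3}\log n)\) and \(\liminf n^{-1/3}\Exp[J_n]\ge\kappa_1\mathcal I\). Take Gaussian noise and \(\mu(u)=(1-u)^{-1/2}/\log(e^2/(1-u))\). Then \(Y\) has finite variance, but \(\mathcal I=\infty\).
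\end{rem}

\subsection{The main idea}

The endpoints of the bins are the minimizers of the walks \(j\mapsto\sum_{i\le j}(Y_i-v)\), as the level \(v\) varies. A bin of size about \(k\) forces a near-tie between the minima on the two sides of a cell of \(k\) observations. Given the data outside the cell, this tie has probability of order \((1+k\gamma)/\sqrt k\), where \(\gamma\) is the length of the interval of levels that the outside data permit.

For each permitted level, the minimizer lies near the cell \emph{whatever the data inside it are}. Thus, among levels in a range of length \(R\), the lengths \(\gamma\) add up to \(O(R)\), and only \(O(J_n)\) cells permit any level. Summing over the cells gives
\[
\Exp[\text{number of bins of size about }k]\lesssim \frac{\Exp[J_n]}{\sqrt k}+R\sqrt k.
\]
Both terms can be summed over dyadic \(k\) without logarithmic loss, and neither involves the means of the \(Y_i\). Appendix~\ref{app:walk} makes this argument precise.

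\section{Width of calibrated confidence intervals}\label{sec:width}

Add the point \((\fhat(X_{n+1}),y)\) to the calibration sample, and let \(G(y)\) be its fitted value. Let \([\ell_n,h_n]\) be a prediction interval for \(Y_{n+1}\), computed from the calibration sample and \(X_{n+1}\). The calibrated confidence interval of \citet[Algorithm~2]{GZ} is \(\C_n=[G(\ell_n),G(h_n)]\).

\begin{thm}\label{thm:width}
Assume the conditions of Theorem~\ref{thm:lln}. Suppose that \(\ell_n\) and \(h_n\) are bounded in probability, and that \(h_n-\ell_n-\Delta(X_{n+1})\to0\) in probability for some function \(\Delta\). Then
\[
n^{2/3}\width(\C_n)\dto\frac{\Delta(X)\lambda(U)}{D},
\]
where \(D\) is independent of \(X\). Suppose in addition that, for some \(c>0\), the conditional density of \(Y_{n+1}\) given \(X_{n+1}\) is almost surely at least \(c\) on \([\ell_n,h_n]\). Then
\[
\Exp[\width(\C_n)]\le\frac{\Exp[J_{n+1}]}{c(n+1)}
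\quad\text{and}\quad
n^{2/3}\,\Exp[\width(\C_n)]\longrightarrow\kappa_1\Exp[\Delta(X)\lambda(U)].
\]
\end{thm}

For comparison, the proof of Theorem~5.1 in \citet{GZ} gives the rate \(n^{-1/9}\), up to logarithms, under their assumption on \(J_n\).

\section{Confidence intervals for the bin means}\label{sec:means}

The calibrated prediction covered by \(\C_n\) depends on the unobserved label \(Y_{n+1}\). One may also want to quantify the error of the prediction that is actually issued. Extend the isotonic fit to a right-continuous step function, let \(A_B\subseteq(0,1)\) be the interval on which it equals \(\overline Y_B\), and set
\[
\mu_B=\frac{1}{|A_B|}\int_{A_B}\mu(u)\,du.
\]
Given the sample, \(\mu_B\) is the mean response of the future cases that receive the prediction \(\overline Y_B\). This is the target of \citet{Gupta20}. Let \(\widehat\sigma_B^2\) be the empirical variance of the responses in \(B\), and define
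\[
Z_B=\frac{\sqrt{|B|}\,(\overline Y_B-\mu_B)}{\widehat\sigma_B},
\]
with \(Z_B=\infty\) if \(\widehat\sigma_B=0\). Since the bins are selected using the responses, \(Z_B\) need not be approximately standard normal. The next result shows that treating it as such is nevertheless safe on average over the bins.

\begin{thm}\label{thm:means}
Assume the conditions of Theorem~\ref{thm:lln} and \(\mathcal I>0\). The empirical distribution of the \(Z_B\) converges weakly, in probability, to the law \(\kappa_1^{-1}\Exp[D^{-1}\one\{\zeta\in\cdot\}]\), which does not depend on the distribution of \((X,Y)\). Moreover, let \(\alpha\in(0,1)\) and let \(z\) be the standard normal \((1-\alpha/2)\)-quantile. Then
\[
\frac1{J_n}\#\left\{B:\ \mu_B\notin\left[\overline Y_B-\frac{z\widehat\sigma_B}{\sqrt{|B|}},\ \overline Y_B+\frac{z\widehat\sigma_B}{\sqrt{|B|}}\right]\right\}\le\alpha+o_{\Prob}(1).
\]
\end{thm}

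\citet{Gupta21} showed that sample splitting is unnecessary for uniform-mass bins, which do not depend on the responses. \citet{DHZ} used the size of an isotonic bin to construct pivotal intervals for the value of a smooth monotone function at a point. Their target is different, and it requires a nonstandard critical value.

\section{Discussion}

We have shown that the bins of isotonic calibration follow the same asymptotic laws for a very large class of distributions. These laws determine the width of calibrated confidence intervals and justify simple error bars for the issued predictions.

Some questions remain open. Assumption~\ref{A3} is used only to exclude bins of bounded size. We expect such bins to change the constant for some additive noise laws with atoms, but we have not proved this. For binary responses, Theorem~\ref{thm:clt} requires \(\mu\) to be bounded away from \(0\) and \(1\). Finally, Theorem~\ref{thm:width} concerns the isotonic construction, and it is not a minimax statement over all procedures.

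\appendix

\section{Minimizers of a random walk with arbitrary drift}\label{app:walk}

Fix \(m>0\) and an interval \(V=[v_0,v_1]\) of length \(R\). We consider points \(t_1<t_2<\cdots\) in \((0,m]\), with real marks \(y_i\), under one of two designs.
\begin{itemize}
\item[(F)] The number \(m\) is an integer, \(t_i=i\), and the marks are independent. We set \(L=0\).
\item[(P)] The pairs \((t_i,y_i)\) form a Poisson process with intensity \(dt\,Q_t(dy)\), for a probability kernel \(Q\). We set \(L=\log(2+m)\).
\end{itemize}
Let \(g\) be a nonrandom right-continuous step function on \([0,m]\), with \(g=0\) under (F). Define
\[
S_v(t)=g(t)+\sum_{t_i\le t}(y_i-v),\qquad \tau(v)=\text{the smallest minimizer of }S_v,\qquad M=\tau(V).
\]
The function \(\tau\) is increasing. If \(a<b\) are consecutive elements of \(M\), we call \((a,b]\) a \emph{gap}. Every gap contains a point, since otherwise \(S_v(b)-S_v(a)\) would not depend on \(v\). If \(g=0\), the gaps correspond to the bins with level in \([v_0,v_1)\), and both endpoints of a gap minimize \(S_v\) at the level of its bin. This is the convex minorant description of isotonic regression \citep{Barlow}.

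Throughout this appendix, we assume that
\begin{equation}\label{eq:H}
\Prob\big(S_v(i)-S_v(i-1)\in[y,y+s]\big)\le1-\rho\quad\text{for all }v\in V,\ y\in\R\text{ and integers }1\le i\le m.
\end{equation}
Constants may depend on \(s\) and \(\rho\), but not on \(m\), \(V\) or \(g\). The Kolmogorov--Rogozin inequality \citep{Rogozin} states that a sum of \(k\) independent variables as in \eqref{eq:H} falls in any given interval of length \(r\) with probability at most \(C(1+r)/\sqrt k\).

\subsection{Brackets and cells}

We call a pair \(a\le b\) a \emph{\(v\)-bracket} if
\[
S_v(t)>S_v(a)\ \text{ for all }t<a,\qquad S_v(t)\ge S_v(b)\ \text{ for all }t>b.
\]
This property does not depend on the data in \((a,b]\), and it implies that \(\tau(v)\in[a,b]\). The condition at \(a\) is preserved when \(v\) increases, and the condition at \(b\) is preserved when \(v\) decreases. In particular, if \(v\le v'\), the pair \(\tau(v),\tau(v')\) is a bracket for every level in \([v,v']\).

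From now on, \(k\) and \(K\) denote elements of \(\{1,2,4,\ldots\}\). A \emph{\(k\)-cell} is an interval \(I=(I^-,I^+]\subseteq(0,m]\) whose endpoints are consecutive multiples of \(k\). Set \(I^*=[I^--3k,I^++3k]\cap[0,m]\), and define
\begin{align*}
E_I&=\{\text{there exist }a,b\in M\cap I^*\text{ with }I\subseteq(a,b]\},\\
V_I&=\{v\in V:\text{ there exists a }v\text{-bracket }a,b\in I^*\text{ with }I\subseteq(a,b]\}.
\end{align*}
The set \(V_I\) is an interval, and it depends only on the data outside \(I\). It is nonempty on \(E_I\). Note also that
\begin{equation}\label{eq:pair}
a,b\in M,\ \ 2k\le b-a<4k\quad\Longrightarrow\quad E_I\text{ occurs for some }k\text{-cell }I\subseteq(a,b].
\end{equation}

Call a set \emph{separated} if its points are at least \(2K\) apart, and let \(N_K\) be the largest size of a separated subset of \(M\). Every point of \(M\) lies within \(2K\) of such a largest subset. Since \(v\in V_I\) implies \(\tau(v)\in I^*\), the sums over all \(k\)-cells with a given \(k\ge K\) satisfy
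\begin{equation}\label{eq:sums}
\sum_I|V_I|\le8R,\qquad\sum_I\one\{V_I\ne\emptyset\}\le12N_K.
\end{equation}

\begin{lem}\label{lem:cell}
For every \(K\) and every \(k_0>0\),
\[
\sum_{K\le k\le k_0}\ \sum_{k\text{-cells }I}\Prob(E_I)\le C\left(\frac{\Exp[N_K]}{\sqrt K}+R\sqrt{k_0}+RL+\frac1{2+m}\right).
\]
\end{lem}

\begin{proof}
Fix a \(k\)-cell \(I\), let \(\nu\) be the number of points in \(I^*\), and let \(w\) be the midpoint of \(V_I\). On \(E_I\), there are \(v,v'\in V_I\) such that \(a=\tau(v)\le I^-\) and \(b=\tau(v')\ge I^+\) lie in \(I^*\). Changing the level within \(V_I\) changes each increment over a subinterval of \(I^*\) by at most \(|V_I|\nu\). Hence both \(a\) and \(b\) minimize \(S_w\) on \(I^*\) up to an error \(|V_I|\nu\). It follows that
\begin{equation}\label{eq:tie}
\big|S_w(I^+)-S_w(I^-)-\xi\big|\le|V_I|\nu\quad\text{on }E_I,
\end{equation}
where
\[
\xi=\min_{t\in I^*,\,t\le I^-}\big[S_w(t)-S_w(I^-)\big]-\min_{t\in I^*,\,t\ge I^+}\big[S_w(t)-S_w(I^+)\big].
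\]
The quantities \(w\), \(\xi\) and \(V_I\) depend only on the data outside \(I\).

The bound \(\nu\le C(k+L)\) always holds under (F). Under (P), it fails with probability at most \((2+m)^{-2}\). We substitute it into \eqref{eq:tie}, condition on the data outside \(I\), and apply the Kolmogorov--Rogozin inequality. This gives
\[
\Prob(E_I)\le\frac C{\sqrt k}\,\Exp\big[\one\{V_I\ne\emptyset\}+|V_I|(k+L)\big]+(2+m)^{-2}.
\]
There are at most \(m/k\) cells. Summing over them with \eqref{eq:sums}, and then over \(k\), proves the claim.
\end{proof}

\subsection{The number of gaps}

\begin{prop}\label{prop:mean}
It holds that \(\Exp[\#M]\le C\big(1+RL+R^{2/3}(\Exp[\diam M])^{1/3}\big)\).
\end{prop}

\begin{proof}
We may assume that \(R\) and \(\Exp[\diam M]\) are positive. Apply \eqref{eq:pair} to the consecutive points of a largest separated subset of \(M\). Different pairs give different cells, and at most \(\diam M/k_0\) pairs have \(k>k_0\). Therefore,
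\[
N_K\le1+\frac{\diam M}{k_0}+\sum_{K\le k\le k_0}\sum_I\one_{E_I}.
\]
Fix \(K\) so large that the coefficient of \(\Exp[N_K]\) in Lemma~\ref{lem:cell} is at most \(1/2\). Since \(N_K\) is bounded, this term can be absorbed on the left. The choice \(k_0=(\Exp[\diam M]/R)^{2/3}\) then proves the bound for \(\Exp[N_K]\). Under (F), we have \(\#M\le4KN_K\), which finishes the proof.

Under (P), at most \(N_K\) gaps have length \(2K\) or more. Every other gap has both endpoints in one of the intervals \(H=[2Ki,2K(i+2)]\cap[0,m]\), \(i\ge0\). The sets \(V_H=\{v\in V:\tau(v)\in H\}\) are intervals, and
\begin{equation}\label{eq:sumsH}
\sum_H|V_H|\le3R,\qquad\sum_H\one\{V_H\ne\emptyset\}\le5N_K.
\end{equation}
By the Mecke equation \citep[Theorem~4.4]{LP}, the expected number of gaps with endpoints in \(H\) and exactly \(j\) points is
\begin{equation}\label{eq:mecke}
\frac1{j!}\int_{(H\times\R)^j}\Prob\big(\text{after adding }(t_l,y_l)_{l\le j},\text{ these are the points of such a gap}\big)\prod_{l=1}^jdt_l\,Q_{t_l}(dy_l).
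\end{equation}
On this event, the endpoints of the gap form a bracket for some level in \(V\). They remain a bracket when the added points are removed, so \(V_H\ne\emptyset\) for the original process. Thus \eqref{eq:mecke} is at most \((4K)^j\Prob(V_H\ne\emptyset)/j!\). Summing over \(j\) and \(H\) bounds the expected number of short gaps by \(5e^{4K}\Exp[N_K]\).
\end{proof}

\begin{prop}\label{prop:short}
Consider design (P) with \(g=0\), and suppose that \(Q\) satisfies Assumption~\ref{A3}. For every \(\eta>0\), there is a constant \(C_\eta\), depending also on \(\omega\), such that for all \(k_0>0\),
\[
\Exp[\#\{\text{gaps of length at most }k_0\}]\le\eta\,\Exp[\#M]+CR\sqrt{k_0}+C_\eta\Big(RL+\frac1{2+m}\Big)+\#(V\cap\mathbb Q_\eta).
\]
Here \(\mathbb Q_\eta\) is the set of fractions with denominator at most \(C_\eta\), and \(C\) does not depend on \(\eta\).
\end{prop}

\begin{proof}
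Gaps with length in \([2K,k_0]\) are covered by \eqref{eq:pair} and Lemma~\ref{lem:cell}, where we choose \(K\) with \(C/\sqrt K\le\eta/3\). Consider now the gaps shorter than \(2K\). By the bound on \eqref{eq:mecke}, those with more than \(j_0\) points contribute at most \((\eta/3)\Exp[\#M]\) if \(j_0\) is large.

If a gap has at most \(j_0\) points and only integer marks, its level is a fraction with denominator at most \(j_0\). Different gaps have different levels, which accounts for the last term.

For the remaining gaps, we return to \eqref{eq:mecke}. The endpoints form a bracket at the level \(\overline y=j^{-1}\sum_ly_l\), so \(\overline y\) belongs to the interval \(V_H\) of the original process. Given that process and the added positions, the probability that \(\overline y\in V_H\) and some \(y_l\notin\Z\) is at most \(j\omega(j|V_H|)\). By \eqref{eq:sumsH}, at most \(3R/\delta\) of the intervals \(V_H\) are longer than \(\delta\). The remaining gaps therefore contribute at most
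\[
e^{4K}\big(3R/\delta+5j_0\,\omega(j_0\delta)\,\Exp[\#M]\big).
\]
A sufficiently small \(\delta\) completes the proof.
\end{proof}

\subsection{Higher moments}

The next proof uses Bernoulli decompositions \citep{AGKW} and the chain approach to the Littlewood--Offord problem \citep{Erdos,Lubell}.

\begin{prop}\label{prop:moments}
Under design (F), if \(R\le m^{-1/2}\), then \(\Exp[(\#M)^q]\le C_q\) for every \(q\ge1\).
\end{prop}

\begin{proof}
Fix \(\theta\in(0,1)\). We start with an inequality for the uniform law on \(\{0,1\}^l\), with the coordinatewise order. If \(A\) is an increasing set and every chain in \(E\) has at most \(r\) elements, then
\begin{equation}\label{eq:chain}
\Prob(E\cap A)\le C_\theta\,r\,l^{-1/2}\,\Prob(A)^{1-\theta}.
\end{equation}
To see this, set \(p_j=\binom lj2^{-l}\) and \(P_j=\sum_{i\ge j}p_i\). For \(j=l/2+x\sqrt l\) with \(x\ge0\), the ratios \(p_{i+1}/p_i=(l-i)/(i+1)\) give \(P_j\ge cp_j\sqrt l/(1+x)\). Hoeffding's inequality gives \(P_j\le e^{-2x^2}\). Hence \(p_j\le C_\theta l^{-1/2}P_j^{1-\theta}\), and this is also true for \(j<l/2\).

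Now draw a uniformly random maximal chain \(x_0<\cdots<x_l\), and let \(j_A\) be the first index at which it enters \(A\). Then \(\Prob(A)=\Exp[P_{j_A}]\), and
\[
\Prob(E\cap A)=\Exp\Big[\sum_jp_j\one\{x_j\in E\cap A\}\Big]\le C_\theta\,r\,l^{-1/2}\,\Exp[P_{j_A}^{1-\theta}].
\]
Jensen's inequality yields \eqref{eq:chain}.

Let \(F_i^{-1}\) be the quantile function of \(y_i\), and let the \(\vartheta_i\) be independent and uniform on \((0,1/2)\). We generate \(y_i\) as \(F_i^{-1}(\vartheta_i)\) or \(F_i^{-1}(1-\vartheta_i)\), according to whether an independent fair bit is \(0\) or \(1\). Call \(i\) \emph{active} if \(\vartheta_i<\rho/2\). By \eqref{eq:H}, the two possible values at an active index differ by more than \(s\). A \(k\)-cell \(I\) has at least \(\rho k/2\) active indices, except on an event of probability at most \(e^{-ck}\) that is independent of \(V_I\). Let \(\mathcal G_I\) be generated by everything except the active bits in \(I\).

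For an integer \(t\ge1\), let \(A_I\) be the event that \(M\cap[0,I^-]\) contains a separated set of size \(t\). Raising a mark in \(I\) raises \(S_v\) only after \(I^-\), so it cannot remove a point from \(M\cap[0,I^-]\). Thus \(A_I\) is increasing in the active bits. By \eqref{eq:tie}, chains in \(E_I\) have at most \(C(1+kR)\) elements. Therefore,
\[
\Prob(E_I\cap A_I)\le\Exp\left[\one\{V_I\ne\emptyset\}\left(C_\theta\frac{1+kR}{\sqrt k}\,\Prob(A_I\mid\mathcal G_I)^{1-\theta}+e^{-ck}\right)\right].
\]
Set \(\phi(t)=\Exp[N_K\one\{N_K\ge t\}]\). Proposition~\ref{prop:mean} gives \(\phi(t)\le\Exp[\#M]\le C\). Since \(A_I\) implies \(N_K\ge t\), H\"older's inequality and \eqref{eq:sums} show that, for \(k\ge K\),
\[
\sum_I\Prob(E_I\cap A_I)\le C_\theta\frac{1+kR}{\sqrt k}\,\phi(t)^{1-\theta}+Ce^{-ck}.
\]

Suppose that \(N_K\ge4t\), and consider the consecutive pairs in a largest separated set. At least \(N_K-2t\ge N_K/2\) of them start at or after its \(t\)-th point and have distance at most \(m/t\). By \eqref{eq:pair}, each gives a different cell with \(K\le k\le m/t\) for which \(E_I\cap A_I\) occurs. As \(R\sqrt{m/t}\le t^{-1/2}\), we obtain
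\[
\phi(4t)\le C_\theta\big(K^{-1/2}+t^{-1/2}\big)\phi(t)^{1-\theta}+Ce^{-cK}.
\]
Iterating \(j\) times from \(t=K\) gives \(\phi(4^jK)\le C_{j,\theta}K^{-b}\), where \(b=\frac12\sum_{i=0}^{j-1}(1-\theta)^i\). Since \(\#M\le4KN_K\), it follows that \(\Prob(\#M\ge4^{j+1}K^2)\le C_{j,\theta}K^{-b}\) for every \(K\). The exponent \(b\) can be made arbitrarily large by the choice of \(\theta\) and \(j\).
\end{proof}

\section{Proof of Theorem~\ref{thm:bound}}\label{app:bound}

We compare the sample of size \(n\) with the \emph{Poisson model}, in which the sample size is Poisson with mean \(n\). Consider the observations whose rank \(U_i\) lies in a given interval of length \(1-\eta\), and let \(\nu\) be their number. Their law has the density
\begin{equation}\label{eq:density}
\frac{\Prob(\mathrm{Poi}(\eta n)=n-\nu)}{\Prob(\mathrm{Poi}(n)=n)}\le\frac C{\sqrt\eta}
\end{equation}
with respect to their law in the Poisson model. In particular, the mean of a nonnegative function of the data in one half of \((0,1)\) is at most a constant times its mean in the Poisson model.

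A bin with level \(v\) is the stretch between the first and the last minimizer of the partial sums of \(Y_i-v\). Hence a bin contained in one half remains a bin when the other half is discarded. At most one bin meets both halves.

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
(i) By scaling, we may assume that \(s=1\). Proposition~\ref{prop:mean} bounds the expected number of levels in \([-1,1)\) by \(Cn^{1/3}\).

Let \(R\in\{1,2,4,\ldots\}\), and take \(V=[R,2R]\) or \([-2R,-R]\). Then \(\diam M\) is the number of observations in the corresponding bins. By Jensen's inequality within each bin, \(\Exp[\diam M]\le x_R:=nm_pR^{-p}\). The expected number of these bins is therefore at most
\[
\min\big\{x_R,\ C(1+R^{2/3}x_R^{1/3})\big\}\le C'R^{2/3}x_R^{1/3}.
\]
Summing over \(R\ge R_0\), for \(R_0\in\{1,2,4,\ldots\}\), gives
\begin{equation}\label{eq:tail}
\Exp[\#\{\text{bins with level outside }[-R_0,R_0)\}]\le C(nm_p)^{1/3}R_0^{(2-p)/3}.
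\end{equation}
The case \(R_0=1\) proves the bound. For iid pairs, we condition on \(U_1,\ldots,U_n\) and apply Jensen's inequality to the cube root. If \(p=2\), only \(O(\log n)\) values of \(R\) have \(x_R\ge1\), which gives the upper bound in Remark~\ref{rem:moment}.

(ii) We work in the Poisson model on one half \((u_0,u_0+1/2]\), and count the levels in \([\eta,2\eta)\), where \(\eta\le1/4\). Give observation \(i\) the time \(t_i=n(\Lambda(U_i)-\Lambda(u_0))\). The times of the observations with \(Y_i=1\) form a unit-rate Poisson process on an interval \((0,m]\) with \(m\le n\). If \(m=0\), there is nothing to count. This process is independent of the observations with \(Y_i=0\), on which we condition.

Give the points of the process the mark \(0\), and set \(g(t)=-\eta\,\#\{i:Y_i=0,\ t_i\le t\}\). For \(v\in[\eta,2\eta]\) and \(w=-\eta(1-v)/v\), we have \(w\in[-1,-1/4]\) and
\[
S_w(t)=\frac\eta v\sum_{t_i\le t}(Y_i-v),
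\]
where the sum runs over all observations. Let \(V\) be the range of \(w\). A unit interval contains no point with probability \(1/e\), and one point with probability \(1/e\). Hence \eqref{eq:H} holds with \(s=1/8\) and \(\rho=1/e\).

An initial segment that minimizes the partial sums of \(Y_i-v\) is either the whole sample or is followed by a response \(1\). Almost surely, it therefore has the form \(\{i:t_i\le t\}\). Thus the number of levels in \([\eta,2\eta)\) is at most \(\#M+1\).

A minimizing segment contains at most \(2\eta\nu\) ones, where \(\nu\) is the total number of observations. Consequently,
\[
\Prob(\max M>t)\le\Prob(\mathrm{Poi}(t)\le t/2)+\Prob(4\eta\nu\ge t),
\]
and \(\Exp[\diam M]\le C(1+n\eta)\). Proposition~\ref{prop:mean} and Jensen's inequality now bound the expected count by \(C(\log(2+n)+(n\eta)^{1/3})\).

By \eqref{eq:density}, the same bound holds for the original sample, whose positive levels are at least \(1/n\). We sum over dyadic \(\eta\) and use the symmetry \((U,Y)\mapsto(1-U,1-Y)\). For dyadic \(\eta_0\le1/2\), this gives
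\begin{equation}\label{eq:edge}
\Exp[\#\{\text{bins with level outside }(\eta_0,1-\eta_0)\}]\le C\big(\log^2(2+n)+(n\eta_0)^{1/3}\big).
\end{equation}
The case \(\eta_0=1/2\) finishes the proof.
\end{proof}

\section{Proofs of Theorems~\ref{thm:lln}, \ref{thm:width} and~\ref{thm:means}}\label{app:lln}

We first show that small bins are negligible.

\begin{lem}\label{lem:small}
Under the conditions of Theorem~\ref{thm:lln},
\[
\lim_{\varepsilon\to0}\ \limsup_{n\to\infty}\ n^{-1/3}\,\Exp\big[\#\{B:|B|\le\varepsilon n^{2/3}\}\big]=0.
\]
\end{lem}

\begin{proof}
By \eqref{eq:tail} and \eqref{eq:edge}, it suffices to count the bins with level in a fixed compact interval \(V\), contained in \((0,1)\) in the binary case. Use the times \(t_i=nU_i\). Outside an event of probability \(o(1/n)\), every time interval of length \(2\varepsilon n^{2/3}\) contains more than \(\varepsilon n^{2/3}\) observations. It thus suffices to count gaps of length at most \(k_0=2\varepsilon n^{2/3}\). By \eqref{eq:density}, we may do so in the Poisson model on each half.

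Under Assumption~\ref{A1}, condition \eqref{eq:H} follows by considering unit intervals with exactly one point. In the binary case, it follows by comparing these with empty unit intervals, since \(|Y-v|\) is bounded below. Proposition~\ref{prop:mean} gives \(\Exp[\#M]=O(n^{1/3})\). Proposition~\ref{prop:short}, in which \(\eta\) is arbitrary, then bounds the upper limit in \(n\) by \(C|V|\sqrt\varepsilon\).
\end{proof}

The next lemma is a version of the classical cube-root limit \citep{Wright} that needs no regularity. We use the following fact:
\begin{equation}\label{eq:three}
\text{almost surely, no function }W(t)+t^2-wt\text{ has three minimizers.}
\end{equation}
This also holds on any fixed interval. Indeed, take disjoint compact intervals \(I_1<I_2<I_3\) from a countable base. Exactly one \(w\) makes the minima on \(I_1\) and \(I_2\) equal. For this \(w\), the minimum on \(I_3\) is almost surely different, because the increment of \(W\) between \(I_2\) and \(I_3\) is an independent Gaussian variable.

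\begin{lem}\label{lem:local}
Suppose that \(\Exp[Y^2]<\infty\), and that \(Y\) is binary or Assumption~\ref{A1} holds. Add an observation \((u,y)\), and possibly one further fixed observation, to the sample. Let \(B_y\) be the bin of \((u,y)\). The following holds for almost every \(u\) and every \(y\).
\begin{itemize}
\item[(i)] If \(T'(u)=0\), then \(n^{-2/3}|B_y|\to\infty\) in probability.
\item[(ii)] If \(T'(u)>0\), then \((n^{-2/3}|B_y|,Z_{B_y})\dto(D/\lambda(u),\zeta)\). At two different such points, the convergence is joint and the limits are independent.
\item[(iii)] The oscillation of \(y\mapsto n^{2/3}/|B_y|\) on any bounded set tends to zero in probability.
\end{itemize}
\end{lem}

\begin{proof}
The pathwise arguments below allow any bounded sequence of labels \(y\), which gives (iii). Let \(\K=\{\Lambda=\Gamma\}\).

Suppose first that \(u\notin\K\), so that \(T'(u)=0\). By the uniform law of large numbers, a limit point in \((0,1)\) of bin boundaries minimizes \(\Lambda(x)-vx\) for some \(v\), and so belongs to \(\K\). Hence \(B_y\) eventually contains all observations in a neighborhood of \(u\).

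At almost every \(u\in\K\), we have \(\mu(u)=T(u)\). If also \(\sigma(u)=0\), then \(Y\) is binary and \(T(u)\in\{0,1\}\). Almost every such \(u\) has a neighborhood on which \(Y\) is constant. Adjacent observations with decreasing or equal responses share a bin. Hence \(B_y\) contains the observations of this neighborhood on at least one side of \(u\).

We may now assume that \(u\) is a density point of \(\K\), that \(\mu(u)=T(u)\) and \(\sigma(u)>0\), and that \(T'(u)\) exists. We may also assume that \(u\) is a Lebesgue point of \(\mu\) and of \(\Exp[Y^2\one\{|Y|\ge j\}\mid U=\cdot\,]\) for all integers \(j\ge0\). With \(\chi_i(t)=\one\{U_i\le u+tn^{-1/3}\}-\one\{U_i\le u\}\), set
\[
\bS_n(t)=n^{-1/3}\sum_i(Y_i-T(u))\chi_i(t),\qquad \bG_n(t)=n^{-2/3}\sum_i\chi_i(t).
\]
The added observations change these processes by \(o(1)\), uniformly in \(t\). On this scale, the spaces between bins consist of the minimizers of \(\bS_n-w\bG_n\), \(w\in\R\). Write \(\bS_n=W_n+\gamma_n+e_n\), where \(W_n\) is centered and
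\[
\gamma_n(t)=n^{2/3}\big[\Gamma(u+tn^{-1/3})-\Gamma(u)-T(u)tn^{-1/3}\big],\qquad e_n(t)=n^{2/3}(\Lambda-\Gamma)(u+tn^{-1/3}).
\]
The functions \(\gamma_n\) are convex and converge to \(T'(u)t^2/2\). The functions \(e_n\) are continuous and nonnegative. They need not converge, but their zeros become dense, since \(u\) is a density point of \(\K\).

The Lebesgue point properties give the Lindeberg condition and the convergence of the covariances. By \citet[Theorem~19.28]{vdV}, \(W_n\) converges in law to \(\sigma(u)W\), locally uniformly. At two different points \(u\), the cross-covariances vanish, so the limits are independent. Similarly, \(\bG_n(t)\to t\) and \(n^{-2/3}\sum_i(Y_i-T(u))^2\chi_i(t)\to\sigma^2(u)t\), locally uniformly in probability.

Symmetrization and Doob's inequality give \(\Exp[\sup_{|t|\le r}W_n(t)^2]\le C_ur\) for all \(r\). Summing over dyadic \(r\), and treating \(\bG_n\) in the same way, shows that
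\[
\xi_n=\sup_{|t|\ge1}\frac{|W_n(t)|+|\bG_n(t)|}{|t|}
\]
is bounded in probability. By passing to subsequences and using Skorokhod's representation, we may assume that the convergences hold almost surely and that \(\xi_n\) is bounded. Set \(\bS(t)=\sigma(u)W(t)+T'(u)t^2/2\). We make two observations.

\emph{(a) Suppose that \(t_n\) minimizes \(\bS_n-w_n\bG_n\) and that \(t_n\to t\). Then \(e_n(t_n)\to0\), the sequence \(w_n\) is bounded, and \(t\) minimizes \(\bS(t)-wt\) for every limit point \(w\).} Comparing \(t_n\) with zeros of \(e_n\) near \(t\pm1\) bounds \(w_n\). Along a subsequence with \(w_n\to w\), comparing with zeros near any \(t'\) gives
\[
\bS(t)-wt+\limsup e_n(t_n)\le\bS(t')-wt'.
\]
This proves the other two assertions.

\emph{(b) If \(T'(u)>0\) and \(w\) is fixed, the minimizers of \(\bS_n-w\bG_n\) are bounded.} For fixed \(r\ge1\) and large \(n\), convexity gives \(\gamma_n(t)\ge T'(u)r|t|/4\) whenever \(|t|\ge r\). If \(r\) is large, this exceeds \((1+|w|)\xi_n|t|+1\), whereas the function vanishes at \(t=0\).

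If \(T'(u)=0\), no function \(\bS(t)-wt\) has a minimizer, and (a) proves (i). If \(T'(u)>0\), then by \eqref{eq:three} every minimizer of such a function is a vertex of the convex minorant of \(\bS\). Every vertex is the unique minimizer for some \(w\). By (a) and (b), the rescaled endpoints of \(A_{B_y}\) converge to the two vertices next to the origin, and \(e_n\) tends to zero at these endpoints.

Let \(\partial\) denote the increment over the rescaled interval \(A_{B_y}\). Then \(n^{-2/3}|B_y|=\partial\bG_n\), \(\widehat\sigma_{B_y}\to\sigma(u)\), and
\[
\widehat\sigma_{B_y}Z_{B_y}=\sqrt{\partial\bG_n}\left(\frac{\partial\bS_n}{\partial\bG_n}-\frac{\partial(\gamma_n+e_n)}{\partial t}\right)\longrightarrow\sigma(u)\frac{\partial W}{\sqrt{\partial t}}.
\]
Finally, \(\bS(t/\lambda(u))\) has the law of a positive multiple of \(W(t)+t^2\). This proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lln}]
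We show more generally that, for every continuous \(\psi:[-\infty,\infty]\to\R\),
\begin{equation}\label{eq:psi}
n^{-1/3}\sum_B\psi(Z_B)\longrightarrow\mathcal I\cdot\Exp[\psi(\zeta)/D]\quad\text{in }L^1.
\end{equation}
Let \(B(i)\) be the bin of observation \(i\), and consider
\[
\Sigma_{n,\varepsilon}=n^{-1/3}\sum_B\psi(Z_B)\min\Big\{1,\frac{|B|}{\varepsilon n^{2/3}}\Big\}=\frac1n\sum_{i=1}^n\frac{\psi(Z_{B(i)})}{\max\{\varepsilon,n^{-2/3}|B(i)|\}}.
\]
The summands on the right are bounded and exchangeable. We compute the first two moments by conditioning on one or two observations. Lemma~\ref{lem:local} and dominated convergence give
\[
\Sigma_{n,\varepsilon}\longrightarrow\int_0^1\Exp\big[\psi(\zeta)\min\{1/\varepsilon,\lambda(u)/D\}\big]\,du\quad\text{in }L^2.
\]
For \(\psi=1\), letting \(\varepsilon\to0\) shows that \(\kappa_1\mathcal I\le\liminf n^{-1/3}\Exp[J_n]\). This is the lower bound in Remark~\ref{rem:moment}. Together with Theorem~\ref{thm:bound}, it shows that \(\mathcal I<\infty\). By Lemma~\ref{lem:small}, the truncation is negligible in \(L^1\) as \(n\to\infty\) and then \(\varepsilon\to0\). This proves \eqref{eq:psi}.
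\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
Let \(B_y\) be the bin of the test point when its label is \(y\). The function \(G\) is continuous and piecewise linear, with slope \(1/|B_y|\). Therefore,
\[
\width(\C_n)=\int_{\ell_n}^{h_n}\frac{dy}{|B_y|}.
\]
The limit law follows by conditioning on \(X_{n+1}\) and applying Lemma~\ref{lem:local}.

Under the density condition, \(h_n-\ell_n\le1/c\). For any function \(\phi\ge0\), exchangeability gives
\[
\Exp\left[\int_{\ell_n}^{h_n}\frac{\phi(|B_y|)}{|B_y|}\,dy\right]\le\frac1c\,\Exp\left[\frac{\phi(|B_{Y_{n+1}}|)}{|B_{Y_{n+1}}|}\right]=\frac{\Exp\big[\sum_B\phi(|B|)\big]}{c(n+1)},
\]
where the sum runs over the bins of the full sample of size \(n+1\). The choice \(\phi=1\) gives the finite-sample bound.

Next take \(\phi(k)=\one\{k\le\varepsilon n^{2/3}\}\). By Lemma~\ref{lem:small}, \(n^{2/3}\width(\C_n)\) is at most \(1/(c\varepsilon)\) plus a term whose mean vanishes as \(n\to\infty\) and then \(\varepsilon\to0\). The sequence is thus uniformly integrable, and the means converge.
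\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:means}]
The weak convergence follows from \eqref{eq:psi}. Let \(\Phi\) be the standard normal distribution function. It remains to show that
\begin{equation}\label{eq:dom}
\Exp\big[D^{-1}\one\{|\zeta|>z\}\big]\le2(1-\Phi(z))\,\Exp[D^{-1}]\quad\text{for all }z>0.
\end{equation}
Indeed, continuity of \(\Phi\) then gives the same bound for the closed set \(\{|\zeta|\ge z\}\), and the portmanteau theorem applies.

Restrict \(W(t)+t^2\) to the grid \(\delta\Z\), and define \((D_\delta,\zeta_\delta)\) as in \eqref{eq:Dzeta}. Observations (a) and (b) above, with \(e_n=\infty\) off the grid, show that \((D_\delta,\zeta_\delta)\to(D,\zeta)\) almost surely as \(\delta\to0\).

Fix grid points \(a\le0<b\), and set \(x=(W(b)-W(a))/(b-a)\). These points are consecutive vertices if and only if the process lies above the line through them at all other grid points. Inside \([a,b]\), this condition involves only the Brownian bridge. It is therefore independent of \(x\) and of the increments outside \([a,b]\). The line has slope \(x+a+b\). Given \(x\), the conditions to the right of \(b\) and to the left of \(a\) are independent, with probabilities \(r(x)\) and \(r(-x)\), where
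\[
r(x)=\Prob\big(W(t)+t^2+(b-a-x)t>0\text{ for all }t\in\{\delta,2\delta,\ldots\}\big).
\]
The constraints are linear in \((x,W)\), and marginals of log-concave functions are log-concave \citep{Prekopa}. Taking a limit over finitely many constraints shows that \(r\) is log-concave. Hence \(r(x)r(-x)\) is even and decreasing in \(|x|\). The same product structure underlies the log-concavity of Chernoff's density \citep{BW}.

Given that the two vertices are \(a\) and \(b\), the density of \(\zeta_\delta\) is thus the standard normal density times a decreasing function of the absolute value. Consequently, \(\Prob(|\zeta_\delta|>z\mid D_\delta)\le2(1-\Phi(z))\). Multiply by \(1/\max\{\varepsilon,D_\delta\}\) and take expectations. Letting \(\delta\to0\) with Fatou's lemma, and then \(\varepsilon\to0\), proves \eqref{eq:dom}.
\end{proof}

\section{Proof of Theorem~\ref{thm:clt}}\label{app:clt}

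We show that the number of bins is nearly additive under dyadic subdivision, in the spirit of the theory of Euclidean functionals \citep{Steele}. Time and level have to be divided simultaneously.

We use the times \(t_i=nU_i\), and we write \(T(t)\) for \(T(t/n)\), with one-sided limits at \(0\) and \(n\). By Assumption~\ref{A4}, \(T\) is bounded. We call \(t\) a \emph{contact point} if \(t/n\in\K\). Let \(S_w(t)=\sum_{t_i\le t}(Y_i-w)\), and let \(\tau_I(w)\) be the smallest minimizer of \(S_w\) on \(I=[a,b]\subseteq[0,n]\).

For every interval \(V\) of levels, and in both sampling models,
\begin{equation}\label{eq:window}
\|\#\tau_I(V)\|_q\le C_q\big(1+|V|\sqrt{|I|}\big).
\end{equation}
Indeed, condition on the times, and suppose that \(\nu\) of them lie in \(I\). If \(|I|\ge1\), cut \(V\) into pieces of length at most \(\nu^{-1/2}\) and apply Proposition~\ref{prop:moments}. Otherwise, use \(\#\tau_I(V)\le\nu+1\).

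Now define
\[
V(I)=[T(a),T(b)),\qquad x(I)=|V(I)|\sqrt{|I|},\qquad J(I)=\#\tau_I(V(I)).
\]
The count \(J(I)\) depends only on the data in \((a,b]\). If \(I'\) and \(I''\) are the left and right halves of \(I\), set \(\mathrm{err}(I)=J(I)-J(I')-J(I'')\).

\begin{lem}\label{lem:additive}
In the Poisson model,
\[
\|\mathrm{err}(I)\|_2\le C\log(2+x(I)),\qquad \Var(J(I))\le C\big(1+x(I)^{2/3}\big).
\]
For the sample of size \(n\), the variables \(\mathrm{err}([0,n])\) and \(J_n-J([0,n])\) have \(L^2\) norm \(O(\log n)\).
\end{lem}

\begin{proof}
\emph{Locating the levels.} Consider the centered two-dimensional process
\[
\mathcal E(t)=\Big(\sum_{t_i\le t}Y_i-n\Lambda(t/n),\ \#\{i:t_i\le t\}-t\Big).
\]
We claim that, for \(w\in V(I)\), \(t=\tau_I(w)\) and \(r\in I\),
\begin{align}
w&\le T(r)+C\sup_{r'\ge r}\frac{\|\mathcal E(r')-\mathcal E(t)\|}{r'-t}\quad\text{if }r>t,\label{eq:up}\\
w&\ge T(r)-C\sup_{r'\le r}\frac{\|\mathcal E(t)-\mathcal E(r')\|}{t-r'}\quad\text{if }r<t.\label{eq:down}
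\end{align}
For \eqref{eq:up}, we may assume that \(w>T(r)\), so that \(T(r)<T(b)\). Let \(r'\) be the first contact point with \(r'\ge r\). Since \(T\) is constant on \([r,r')\), we have \(r'\le b\). Moreover,
\[
n\big[\Lambda(r'/n)-\Lambda(t/n)\big]\le n\big[\Gamma(r'/n)-\Gamma(t/n)\big]\le T(r)(r'-t).
\]
Hence \(0\le S_w(r')-S_w(t)\le(T(r)-w)(r'-t)+C\|\mathcal E(r')-\mathcal E(t)\|\). The proof of \eqref{eq:down} is the same, with the last contact point \(r'\le r\).

Let \(c\) be the midpoint of \(I\). For real \(k\ge1\), set
\[
\Theta_k=\sqrt k\,\sup_t\frac{\|\mathcal E(t)-\mathcal E(c)\|}{\max\{|t-c|,k\}}.
\]
The inequalities of Doob and Rosenthal, applied on the sets \(\{|t-c|\le2^jk\}\), give \(\Exp[\Theta_k^p]\le C\). Suppose that an interval has length at least \(k/2\), and that it contains \(c\) or has an endpoint within \(2k\) of \(c\). Then the difference quotient of \(\mathcal E\) over it has norm at most \(C\Theta_k/\sqrt k\).

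\emph{The error of one division.} Call \(w\in V(I)\) \emph{exceptional} if \(\tau_I(w)\) differs from \(\tau_{I'}(w)\) when \(w<T(c)\), or from \(\tau_{I''}(w)\) when \(w\ge T(c)\). Then \(|\mathrm{err}(I)|\) is at most one plus the total number of values that these three functions take at their exceptional levels.

Let \(w\ge T(c)\) be exceptional. Then \(t=\tau_I(w)<c\), while \(t''=\tau_{I''}(w)\ge c\).
\begin{itemize}
\item If \(c-t\in[k,2k)\), then \eqref{eq:up} with \(r=c\) gives \(|w-T(c)|\le C\Theta_k/\sqrt k\).
\item If \(t''-c\in[k,2k)\), take \(r=c+k/2\). Then \eqref{eq:up} for \(I\) and \eqref{eq:down} for \(I''\) give \(|w-T(r)|\le C\Theta_k/\sqrt k\).
\end{itemize}
The case \(w<T(c)\) is symmetric. Thus the values at distance in \([k,2k)\) from \(c\) arise only from levels within \(C\Theta_k/\sqrt k\) of three nonrandom numbers.

Each such value is also the smallest minimizer on one of the two parts of \(I\) at distance in \([k,2k]\) from \(c\). Cut the levels around each of the three numbers into intervals of length \(k^{-1/2}\). By \eqref{eq:window}, the count for each of these has bounded moments of all orders. The \(j\)-th one matters only if \(C\Theta_k\ge j-1\). For \(2<p'<p\), H\"older's inequality therefore bounds the \(L^2\) norm of the number of values at this distance by
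\[
C\sum_{j\ge1}\Prob(C\Theta_k\ge j-1)^{1/p'}\le C'.
\]

If \(V(I)\) is empty, then \(\mathrm{err}(I)=0\). Otherwise, set \(k_*=\max\{1,|V(I)|^{-2}\}\). By \eqref{eq:window}, the number of values within distance \(k_*\) of \(c\) has bounded norm. The remaining scales \(k=2^jk_*\le|I|\) number at most \(C\log(2+x(I))\). This proves the first bound.

\emph{The sample of size \(n\).} For \(c\in\{0,n/2,n\}\), the moment bound for \(\Theta_k\) remains valid, by splitting the increments at \(n/2\) and using \eqref{eq:density}. No other independence was used, so the bound for \(\mathrm{err}([0,n])\) follows.

The difference \(J_n-J([0,n])\) is, up to one, due to levels outside \(V([0,n])\). Suppose that \(w\ge T(n)\) and that its minimizer lies at distance in \([k,2k)\) from \(c=n\). The argument for \eqref{eq:up}, with \(r'=n\), gives \(w\le T(n)+C\Theta_k/\sqrt k\) as long as \(w\le T(n)+1\). So these levels contribute \(O(\log n)\), as above. At \(w=T(n)+1\), the same inequality forces \(C\Theta_k\ge\sqrt k\). All minimizers at higher levels lie to the right of this one, so their number is at most one plus the number \(\nu\) of observations there. We have \(\Prob(\nu>j)\le Cj^{-p/2}\). To bound their number in \(L^2\), apply the same argument to the levels in \([T(n)+j,T(n)+j+1)\), \(j\ge1\). A minimizer at such a level, with between \(k\) and \(2k\) observations to its right, forces the average of these observations to exceed \(T(n)+j\). We control this event directly in the next paragraph.

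Condition on the times. The conditional means are bounded, so there is a constant \(j_0\) with the following property. For \(j\ge j_0\), the inequalities of Doob and Rosenthal bound the probability of the event by \(Cj^{-p}k^{-p/2}\). For \(j<j_0\), its unconditional probability is at most \(\Prob(\nu\ge k)\le Ck^{-p/2}\). By Proposition~\ref{prop:moments}, the number of minimizers for a given pair \((j,k)\) has \(L^q\) norm at most \(C_q\sqrt k\). H\"older's inequality bounds their total \(L^2\) norm by
\[
C\sum_{j\ge1}\ \sum_{k\in\{1,2,4,\ldots\}}\sqrt k\,\big(j^{-p}k^{-p/2}\big)^{1/p'}<\infty.
\]
Levels below \(T(0)\) are treated in the same way.

\emph{The variance.} Write \(x=x(I)\). Starting from \(I\), halve every interval whose \(x\)-value exceeds one. At depth \(d\), there are at most \(2^d\) intervals, and their \(x\)-values add up to at most \(2^{-d/2}x\). For \(y>1\), we have \(1\le\log^2(2+y)\le Cy^{1/3}\le Cy\). Hence the number of intervals divided at depth \(d\), and the sum of the second moments of their errors, are both at most
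\[
C\min\big\{2^{d/2}x^{1/3},\ 2^{-d/2}x\big\}.
\]
Errors at the same depth are independent. Summing standard deviations over \(d\) shows that the total error has standard deviation at most \(Cx^{1/3}\). There are at most \(1+Cx^{2/3}\) undivided intervals. Their counts are independent and have bounded variances by \eqref{eq:window}.
\end{proof}

Let \(\cN^\circ(a)\) be the number of values taken by the smallest minimizer of \(W(t)+t^2-wt\) over \(t\in[0,a]\), as \(w\) ranges over \([0,2a]\). Set \(v(a)=\Var(\cN^\circ(a))\), so that \(v(0)=0\).

\begin{lem}\label{lem:box}
It holds that \(v(a)\le C(1+a)\), and \(v(a)/a\to\kappa_2\) as \(a\to\infty\).
\end{lem}

\begin{proof}
Consider a time interval and a level interval, both of length at most one. The corresponding number of minimizers has uniformly bounded moments. This follows from Proposition~\ref{prop:moments} and Fatou's lemma, by restricting to a grid of mesh \(1/m\) and multiplying the increments by \(\sqrt m\).

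The restricted minimizer equals \(\tau_W(w)\) whenever \(\tau_W(w)\in[0,a]\). Let \(w_0\) be the slope of the convex minorant at the origin. If \(w\ge0\) and \(\tau_W(w)<0\), then \(w\le w_0\), and both minimizers lie in \([\tau_W(0),\tau_W(w_0+1)]\). By the stationarity recalled in Subsection~\ref{subsec:limits}, these endpoints and \(w_0\) have moments of all orders. We cover this range of times and levels by unit squares and apply H\"older's inequality. The levels with \(\tau_W(w)>a\) are symmetric. This gives \(\|\cN^\circ(a)-\cN(a)\|_2\le C\), and the claim follows from \eqref{eq:kappa}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Fix \(A\ge1\), and choose \(d_n\) such that \(A_n=2^{-d_n}n^{1/3}\in[A,2A)\). We work along subsequences on which \(A_n\to A'\). Call the dyadic subintervals of \([0,n]\) at depth \(d_n\) the \emph{leaves}. They have length \(m=A_nn^{2/3}\). With \(\Exp_{\mathrm P}\) denoting the mean in the Poisson model, set
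\[
\Sigma_n=n^{-1/6}\sum_{\text{leaves }I}\big(J(I)-\Exp_{\mathrm P}[J(I)]\big).
\]

\emph{Step 1: reduction to the leaves.} At depth \(d<d_n\), Lemma~\ref{lem:additive} and H\"older's inequality bound the sum of the Poisson variances of the errors by
\[
C\sum_I\big(1+x(I)^{1/3}\big)\le C\big(2^d+2^{d/2}n^{1/6}\big)\le C'2^{d/2}n^{1/6}.
\]
These errors are independent. Hence, in each half of \([0,n]\), the centered errors at depths \(1,\ldots,d_n-1\) have a sum with \(L^2\) norm at most \(CA^{-1/4}n^{1/6}\). By \eqref{eq:density}, this bound also holds for the sample of size \(n\), with the same centering. The last part of Lemma~\ref{lem:additive} covers the remaining terms. Thus there are constants \(b_n\) such that, for the sample of size \(n\),
\begin{equation}\label{eq:reduce}
\limsup_{n\to\infty}\big\|n^{-1/6}(J_n-b_n)-\Sigma_n\big\|_2\le CA^{-1/4}.
\end{equation}

\emph{Step 2: a single leaf.} We work in the Poisson model. Let \(I_n(u)\) be the leaf containing \(nu\). For almost every \(u\), we have \(x(I_n(u))\to T'(u)A'^{3/2}\). By \eqref{eq:window}, \(J(I_n(u))\) then has bounded moments of all orders. Moreover, for almost every \(u\), either \(T\) is constant near \(u\) or \(T(u)\) is irrational. In the first case, \(J(I_n(u))=0\) eventually.

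In the second case, the closure of \(V(I_n(u))\) eventually avoids each set \(\mathbb Q_\eta\). Proposition~\ref{prop:short} shows that, for every \(\varepsilon>0\),
\begin{equation}\label{eq:leafshort}
\limsup_{n\to\infty}\Exp\big[\#\{\text{gaps of the leaf with length at most }\varepsilon m\}\big]\le CT'(u)A'^{3/2}\sqrt\varepsilon.
\end{equation}
If \(T'(u)=0\), the choice \(\varepsilon=1\) gives \(\Var(J(I_n(u)))\to0\).

If \(T'(u)>0\), we use the coupling in the proof of Lemma~\ref{lem:local}, which is equally valid in the Poisson model. Along further subsequences, the rescaled leaf converges to an interval \([t_0,t_0+A']\), and its rescaled levels converge to \([T'(u)t_0,T'(u)(t_0+A')]\). The limit problem has finitely many minimizers by Lemma~\ref{lem:box}, and almost surely unique ones at the two extreme levels. Observation (a), applied on the leaf, and \eqref{eq:three} show that the rescaled sets of minimizers converge in the Hausdorff distance. By \eqref{eq:leafshort}, their cardinalities converge in probability too. Translation and Brownian scaling give
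\[
J(I_n(u))\dto\cN^\circ(\lambda(u)A').
\]
The standardized number of observations in the leaf is asymptotically normal, jointly with \(W_n\). Their covariance vanishes because \(\mu(u)=T(u)\). This number is therefore asymptotically independent of \(J(I_n(u))\).

In all cases, \(\Var(J(I_n(u)))\to v(\lambda(u)A')\), and the covariance of \(J(I_n(u))\) with the standardized number of observations tends to zero.

\emph{Step 3: the sum in the Poisson model.} The integrals \(\int_0^1x(I_n(u))\,du\) are bounded in \(n\). By Lemma~\ref{lem:additive}, the functions \(u\mapsto\Var(J(I_n(u)))\) are thus bounded in \(L^{3/2}(0,1)\), and hence uniformly integrable. It follows that
\[
\Var(\Sigma_n)=\frac1{A_n}\int_0^1\Var(J(I_n(u)))\,du\longrightarrow\varsigma^2(A'):=\frac1{A'}\int_0^1v(\lambda(u)A')\,du.
\]
The Lindeberg sum is an integral of the same form. Its integrand is dominated by the variance and tends to zero almost everywhere, by the moment bounds of Step 2. Since the leaves are independent, \(\Sigma_n\dto N(0,\varsigma^2(A'))\).

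The same argument applies to the part of \(\Sigma_n\) that comes from \([0,(1-\eta)n]\), for dyadic \(\eta\le1/2\). It also applies jointly with the standardized number of observations in this interval. By Step 2, the two Gaussian limits are independent.

\emph{Step 4: the sample of size \(n\).} We use the conditioning method of \citet{Holst}. The density \eqref{eq:density} is a bounded function of the standardized number of observations in \([0,(1-\eta)n]\). By Stirling's formula, it converges locally uniformly to a continuous function. By the independence in Step 3, the corresponding part of \(\Sigma_n\) has the same limit in both models.

By \eqref{eq:density}, the remaining part has limiting second moment at most \(C\int_{1-\eta}^1v(\lambda(u)A')\,du/A'\), which tends to zero with \(\eta\). Hence \(\Sigma_n\dto N(0,\varsigma^2(A'))\) also for the sample of size \(n\). Applying \eqref{eq:density} to both halves shows that \(\Sigma_n\) is bounded in \(L^2\), so \(\Exp[\Sigma_n]\to0\). We may therefore replace \(b_n\) by \(\Exp[J_n]\) in \eqref{eq:reduce}.

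Finally, Lemma~\ref{lem:box} and dominated convergence give \(\varsigma^2(A')\to\kappa_2\mathcal I\) as \(A'\to\infty\). Letting \(A\to\infty\) proves the first limit. The second follows from Theorem~\ref{thm:lln} and Slutsky's lemma.
\end{proof}

\end{document}
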